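# Two Thresholds: On the Stepsizes That Pipelined Training Tolerates on Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Pipelined training updates each module of a network with a gradient whose age depends on the module's position. We characterize the module-wise stepsizes for which it converges on all losses with curvature in $[-\ell,L]$, allowing gradient noise and a tied embedding. There are two thresholds. The first compares each stepsize $\gamma_k$ with that module's own delay $\tau_k$, and it is the exact criterion when negative curvature is weak. The second is invisible on convex quadratics and involves pairs of modules: the product $\ell L\gamma_j\gamma_k(\tau_k+\frac12)^2$ must stay below $7.79\ldots$, a constant that we prove asymptotically sharp. As a consequence, dividing a fixed learning rate by the delay fails in sufficiently deep pipelines. With $K$ modules, the largest safe base rate for that rule is $(2.79\ldots+o(1))/\sqrt{\ell LK}$. Dividing by the square of the delay works at every depth.

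## 1 Introduction

Large language models are often cut into consecutive modules that run on different devices. If every update waits for a complete backward pass, most devices stand idle. Decoupled backpropagation [1] and PipeDream [2] remove the wait by using stale gradients. The Ouroboros algorithm of Yang et al. [3] extends the idea to Transformers whose input and output embeddings are tied. Among $K$ modules, module $k$ then sees a gradient that is $K-k$ steps old, and the embedding sees a mixture of a fresh and a stale gradient.

The speedup is useful only if staleness does not force an equal reduction of the stepsize. A common stepsize must be $O(1/(LK))$, even for the last module, which has no delay. PipeMare [4] instead divides each module's learning rate by its own delay, on the evidence of a one-dimensional quadratic model. However, the modules of a network interact and the loss is not convex. This raises the question of how far a fast module may outrun a stale one.

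We answer it with the following contributions. (*i*) We identify a pairwise instability caused by negative curvature, and we locate its threshold by asymptotically matching convergence and divergence theorems. (*ii*) We prove that when this coupling is weak, all modules can simultaneously approach their scalar stability limits, including the tied embedding. (*iii*) We obtain non-convex stochastic rates in which each module pays only for its own delay, without assuming bounded gradients.

## 2 Preliminary and Related Works

Let $x=(w_1,\dots,w_K,V_i,V_o)$ collect the module weights, the input embedding and the output projection, and let $F(x)$ be the loss. Tying restricts $x$ to the subspace $\mathcal X=\{V_i=V_o\}$. The orthogonal projection $\Pi$ onto $\mathcal X$ averages the two embeddings. The training objective is $f=F|_{\mathcal X}$, with gradient $\nabla f=\Pi\nabla F$. The embedding may also be absent.

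### 2.1 Methods with Stale Gradients

The fixed-stepsize bound in [3] assumes bounded stochastic gradients and contains a constant of order $K^4$. For a single delay, the delay can be confined to a lower-order term [5, 6]. Ilin and Richtárik [7] analyze a randomized model of PipeDream with a common stepsize and bounded gradients. Jung et al. [8] summarize stage-dependent delays by one effective delay. Maranjyan et al. [9] allow stage-specific parameters in a conditional-gradient method, with a complexity that depends on the largest delay. Stepsizes adapted to local delays appear in convex decentralized optimization [10]. These works give upper bounds and do not identify the admissible stepsizes.

### 2.2 Linear Stability and Multipliers

The recursion $x^{t+1}=x^t-\gamma Lx^{t-\tau}$ is asymptotically stable exactly when $0<\gamma L<S(\tau)$ [11], where

$$S(\tau)=2\sin\frac{\pi}{4\tau+2},\qquad 1\le(\tau+\tfrac12)S(\tau)\le\frac\pi2 .\tag{1}$$

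In congestion control, Johari and Tan [12] conjectured that this test, applied separately to each delay, gives local stability of a whole network. Such linearized results were proved in [13, 14, 15]. We show that the global analogue for training holds under weak negative curvature and fails under strong negative curvature.

Our convergence proof uses multipliers of Zames–Falb type [16] and the homotopy argument of [17]; see [18] for their use in optimization. Our counterexample uses smooth interpolation [19, 20]. Interpolation also underlies the bounded-below examples of [21] and the circular heavy-ball orbits of [22].

## 3 Pipelined Training with Module-Wise Stepsizes

### 3.1 Algorithm

We allow arbitrary integer delays $\tau_k\ge0$, with $\tau_1\ge1$. The choice $\tau_k=K-k$ with equal stepsizes is Ouroboros with SGD.

> **Algorithm 1: Ouroboros with module-wise stepsizes**
>
> **Require:** $x^0\in\mathcal X$ and $\gamma_1,\dots,\gamma_K>0$. Let $G^t$ denote a stochastic gradient of $F$ at $x^t$.
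>
> **For** $t=0,1,\dots$, in parallel over the modules:
> 1. If $t\ge\tau_k$, set $w_k^{t+1}=w_k^t-\gamma_kG_k^{t-\tau_k}$.
> 2. If $t\ge\tau_1$, set $V_i^{t+1}=V_o^{t+1}=V_i^t-\frac{\gamma_1}{2}\big(G_{V_o}^t+G_{V_i}^{t-\tau_1}\big)$.
> 3. Leave the remaining parameters unchanged.

A *block* is a module or the pair $(V_i,V_o)$. The latter has stepsize $\gamma_1$ and delay $\tau_1$. Let $\Gamma$ multiply each block by its stepsize, and write $\|x\|_\Gamma^2=\langle x,\Gamma x\rangle$. Let $D$ delay module $k$ by $\tau_k$, $V_i$ by $\tau_1$, and $V_o$ by zero. Let $\chi^t$ erase the blocks whose delay exceeds $t$. Algorithm 1 becomes

$$x^{t+1}=x^t-\Gamma\chi^t\Pi(DG)^t .$$

Without the embedding, this is also PipeDream with weight stashing, where $x^t$ denotes the weights read by microbatch $t$.

### 3.2 Two Measures of Staleness

Put $h_k=\tau_k+\frac12$ and $\bar\gamma=\max_k\gamma_k$. Define $\kappa=7.79\ldots$ by

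$$\frac1\kappa=\max_{\phi>0}\frac{-\cos\phi}{\phi^2},$$

where the maximum is attained at $\phi_*=2.458\ldots$. Our results depend on

$$\mathsf A=\max_k\frac{L\gamma_k}{S(\tau_k)},\qquad \mathsf B=\frac{\ell L}{\kappa}\max_{j,k}\gamma_j\gamma_kh_k^2 .$$

The number $\mathsf A$ tests each module alone, while $\mathsf B$ measures an interaction. As a fast module descends, its motion can rotate the gradient of a stale module. If that gradient turns through the angle $\phi_*\approx141^\circ$ before it is applied, the stale module moves uphill. Near $\mathsf B=1$ it can undo all the progress of the fast module.

## 4 Convergence Analysis

The lemma and both theorems are proved in the appendix. We make two assumptions.

**Assumption 1 (Bounded curvature).** For some $0\le\ell\le L$ with $L>0$, both $F+\frac\ell2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-F$ are convex. Moreover, $f^*=\inf f>-\infty$.

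The case $\ell=L$ is ordinary $L$-smoothness. The assumption concerns $F$ because $f$ does not determine the two halves of the embedding gradient. We write $\Delta=f(x^0)-f^*$.

**Assumption 2 (Bounded variance).** The errors $\xi^t=G^t-\nabla F(x^t)$ are martingale differences with $\mathbb E\|\xi^t\|^2\le\sigma^2$.

The central estimate says that the pipeline amplifies errors by a factor independent of its depth.

**Lemma 1.** *There is an absolute constant $\eta\in(0,\frac14]$ with the following property. Let Assumption 1 hold, let $\delta\in(0,1)$, and suppose that either*

- *(a) $\mathsf A\le1-\delta$ and $\mathsf B\le\eta$, or*
- *(b) $\ell>0$ and $\mathsf B+4\mathsf A\le1-\delta$.*

*If $x^{t+1}=x^t-\Gamma\chi^t\big(\Pi(D\nabla F(x))^t+e^t\big)$ with $x^0,e^t\in\mathcal X$, then for every $T$,*

$$\sum_{t=0}^{T-1}\|\nabla f(x^t)\|_\Gamma^2\le C\Big(\Delta+\sum_{t=0}^{T-1}\|e^t\|_\Gamma^2\Big).$$

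*The constant $C$ depends only on $\delta$ in case (a), and only on $\delta$ and $L/\ell$ in case (b).*

### 4.1 Convergent Stepsizes

**Theorem 1.** *Under Assumptions 1 and 2 and either condition of Lemma 1, Algorithm 1 satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|_\Gamma^2\le C\Big(\frac\Delta T+\bar\gamma^2L\sigma^2\Big),$$

*where $C$ has the same dependence as in Lemma 1.*

This has the form of the bound for SGD without delays. Neither $K$ nor any $\tau_k$ appears on the right.

**Remark 1 (Rates).** Let $\tau_k=K-k$, and choose one of the two profiles

$$P_k=L(\tau_k+1)+\ell(\tau_k+1)^2\qquad\text{or}\qquad P_k=L(\tau_k+1)+\ell K .$$

Set $\gamma_k=\min\{\eta/P_k,\sqrt{\Delta/(L\sigma^2T)}\}$. By (1), $\mathsf A\le\eta$ and $\mathsf B\le\eta^2/\kappa$. Hence, simultaneously for all modules,

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla_kf(x^t)\|^2=O\Big(\frac{P_k\Delta}{T}+\sigma\sqrt{\frac{L\Delta}{T}}\Big),$$

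with an absolute constant. With the first profile, a module's rate does not depend on how many staler modules precede it. With the second, the total depth multiplies only the negative curvature.

### 4.2 Divergent Stepsizes

**Theorem 2.** *Run Algorithm 1 with exact gradients.*

1. *If $\mathsf A\ge1$, there is a convex quadratic satisfying Assumption 1 and an initial point for which $\nabla f(x^t)\not\to0$.*
2. *If $\mathsf A<1$ and $\mathsf B\ge1+2\mathsf A$, there is a loss of three variables satisfying Assumption 1 and an initial point for which $f(x^t)\to+\infty$.*

Call the stepsizes *safe* if, with exact gradients, $\nabla f(x^t)\to0$ for all dimensions, initial points and losses satisfying Assumption 1. The stepsizes in part 2 converge on every convex quadratic in the class, by Theorem 1 with $\ell=0$. Linearizing at a minimizer therefore cannot reveal their failure.

**Remark 2 (Sharpness).** For $\mathsf B\le\eta$, safety is equivalent to $\mathsf A<1$. As $\mathsf A\to0$, the threshold in $\mathsf B$ tends to $1$. Elsewhere, the theorems determine the safe set within a factor of five. Safe stepsizes satisfy $\mathsf A<1$ and $\mathsf B<3$, and stepsizes satisfying these inequalities become safe when divided by five.

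### 4.3 Stepsize Rules for Deep Pipelines

**Corollary 1.** *Let $\tau_k=K-k$.*

1. *If $\ell\le\eta L/K$, the stepsizes are safe if and only if $\gamma_kL<2\sin\frac{\pi}{4(K-k)+2}$ for every $k$.*
2. *Fix $0<\ell\le L$ and $0<r<2$, and let $\gamma_k=\gamma/(\tau_k+1)^r$. As $K\to\infty$, the threshold between safe and unsafe $\gamma$ is*
$$(1+o(1))\sqrt{\frac{\kappa}{\ell L}}\;K^{r/2-1}.$$
3. *The stepsizes $\gamma_k=0.4/(L(\tau_k+1)^2)$ are safe for every $K$, even when $\ell=L$.*

*Proof.* In part 1, $\mathsf A<1$ and (1) give $\mathsf B\le\pi\ell K/(\kappa L)\le\eta$. In part 2, let $\gamma$ be $y$ times $\sqrt{\kappa/(\ell L)}K^{r/2-1}$. Then $\mathsf A=y\cdot o(1)$ and $\mathsf B=y^2(1+o(1))$, with errors independent of $y$. In part 3, $\mathsf A\le0.2$ and $\mathsf B\le0.16/\kappa$. In each case the claim follows from Theorems 1 and 2. $\square$

The inverse-delay rule is the case $r=1$. The scalar model permits a base rate of order $1/L$ at every depth, whereas the non-convex threshold is asymptotic to $2.79\ldots/\sqrt{\ell LK}$. The exponent $2$ is the smallest that permits a base rate independent of $K$.

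## 5 Conclusions

Pipelined SGD is limited by each module's own delay and by a pairwise interaction through negative curvature. We found the sharp threshold for each effect when the other is weak, and a factor-five characterization in general. The exact boundary where both effects are strong remains open. Our results are worst-case statements about constant-stepsize SGD. They do not cover Adam or pipelines whose forward and backward passes use different weights.

## Appendix A: Proof

We rescale $F$ and the stepsizes so that $L=1$. For points $x,y$, put $X=y-x$ and $Y=\nabla F(y)-\nabla F(x)$, and define

$$Q(x,y)=\frac{(1-\ell)\langle Y,X\rangle+\ell\|X\|^2-\|Y\|^2}{1+\ell}.$$

The function $\varphi=F+\frac\ell2\|\cdot\|^2$ is convex and $(1+\ell)$-smooth, so it satisfies the standard inequality

$$\varphi(y)\ge\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\frac{\|\nabla\varphi(y)-\nabla\varphi(x)\|^2}{2(1+\ell)}.\tag{2}$$

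Taken in both orders, (2) is equivalent to

$$\Big|F(y)-F(x)-\tfrac12\langle\nabla F(x)+\nabla F(y),y-x\rangle\Big|\le\tfrac12Q(x,y).\tag{3}$$

In particular, $Q\ge0$. We will sum these inequalities over pairs of iterates, with weights that work for all delays at once.

### A.1 The Weights

A *kernel* is a sequence $\mu_n\ge0$, $n\ge1$, with $\mu_1\ge1$ and $\sum n^2\mu_n<\infty$. For $\omega\in(0,\pi]$ write

$$m=\sum_n\mu_n(1-\cos n\omega),\quad z=e^{i\omega},\quad s=\sin\frac\omega2,\quad v=|z-1|^2=4s^2,\quad m_*=\frac{\pi(1-\cos\omega)}{\omega}.$$

Note that $v/2\le m\le\frac v2\sum n^2\mu_n$ and $m_*\ge2\omega/\pi$.

**Lemma 2.** *There are absolute constants $c,C>0$ such that every sufficiently large $N$ admits a kernel with the following properties:*

- *$\sum n^2\mu_n\le CN$;*
- *$m\ge cN\omega^2$ on $(0,1/N]$;*
- *$m_*\le m\le3.4s$ on $[1/N,\pi]$, with $m=m_*$ on $[1/N,\pi/3]$.*

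*Proof.* Let

$$U_*(\omega)=m_*-(1-\cos\omega)=(\pi-\omega)\int_0^1\sin(r\omega)\,dr .$$

Differentiating twice shows that $U_*''<0$ on $[0,\pi/2]$. Direct evaluation gives

$$U_*(\tfrac\pi3)=U_*(\tfrac\pi2)=1,\quad U_*'(0)=\tfrac\pi2,\quad U_*'(\tfrac\pi3)=\sqrt3-\tfrac9{2\pi}\in(0,0.3),\quad U_*'(\tfrac\pi2)=1-\tfrac4\pi<0 .$$

We can therefore choose a smooth $b\ge0$ on $[0,\pi]$ with integral $\pi/2$ that equals $-U_*''$ on $[0,\pi/3]$, is at most $-U_*''$ on $[\pi/3,\pi/2]$, and vanishes afterwards. Set

$$U(\omega)=\frac\pi2\omega-\int_0^\omega(\omega-r)b(r)\,dr .$$

Then $U$ is concave and nondecreasing, equals $U_*$ up to $\pi/3$, dominates $U_*$ up to $\pi/2$, and is constant afterwards. Since $U_*\le1$ on $[\pi/2,\pi]$, we have $U\ge U_*$ everywhere. Also $U\le1+0.3\pi/6<1.2$.

It follows that $1-\cos\omega+U\le3.4s$. Indeed, for $\omega\le\pi/3$ the left side is $m_*\le\pi s$. For $s\in[\frac12,1]$ it is at most $2s^2+1.2\le3.4s$.

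Let $b_n=\frac2\pi\int_0^\pi b(\omega)\cos n\omega\,d\omega$. Two integrations by parts give $|b_n|\le C/n^2$. Since $2b/\pi$ is a probability density, $\sup_{n\ge1}b_n<1$.

Fix a smooth even function $\psi$ supported in $[-1,1]$, with $\psi(0)=\frac18$ and nonnegative Fourier transform. Put $P(r)=\frac32(1-|r|)_+^2-\psi''(r)$. Then

$$\int P=1,\qquad\int|r|P(r)\,dr=0,\qquad \hat P(y)=\frac{6(y-\sin y)}{y^3}+y^2\hat\psi(y)\asymp\frac1{1+y^2}.$$

Define

$$\nu_n=\frac{\hat P(n/N)-b_n}{n^2},\qquad\mu_n=\mathbf 1_{n=1}+\nu_n .$$

Since $\hat P(0)=1$, there is a fixed $y_0\in(0,1)$ such that $n^2\nu_n\ge c$ for $n\le y_0N$. For $n>y_0N$ and large $N$, we have $\hat P(n/N)\ge c'N^2/n^2\ge|b_n|$. Thus $\nu_n\ge0$ for all $n$, and the terms $n\le y_0N$ give the second property.

The function $U_N=\sum\nu_n(1-\cos n\omega)$ satisfies $U_N(0)=U_N'(0)=0$. Comparing absolutely convergent Fourier series gives

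$$U_N''(\omega)=\pi NP(N\omega)-b(\omega).$$

At $\omega=0$ this gives the first property. Integrating twice and using the two moments of $P$ gives $U_N=U$ on $[1/N,\pi]$, which proves the third. $\square$

### A.2 An Inequality at Each Frequency

Fix a block with stepsize $\gamma$ and delay $\tau$. Let $g$ be a complex vector in this block, and let $d$ be one in the range of $\Pi$. Put

$$u=\Pi g,\qquad p=\frac{1+z}2u,\qquad\theta=\frac{m}{(1+\ell)v},$$

$$q(g,d)=\gamma\,\mathrm{Re}\,p^*d+\theta\Big(v\|g\|^2+(1-\ell)\gamma\,\mathrm{Re}\big[(\bar z-1)u^*d\big]-\ell\gamma^2\|d\|^2\Big).\tag{4}$$

Let $D(z)$ multiply a module or $V_i$ by $z^{-\tau}$ and leave $V_o$ unchanged. Write $D_\lambda=(1-\lambda)I+\lambda D$.

**Lemma 3.** *Under (a) or (b), there are a kernel and a constant $\Lambda\ge1$, with the dependence stated in Lemma 1, such that*

$$q(g,d)\ge\Lambda^{-1}\gamma\big(\|u\|^2+\|d\|^2\big)-\Lambda\gamma\|d-\Pi D_\lambda(z)g\|^2$$

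*for all blocks, all $\omega,g,d$, and all $\lambda\in[0,1]$.*

*Proof.* **Step 1: reduction.** First take $d=\Pi D(z)g$, where $\tau$ is either the block's delay or zero. These are the cases $\lambda=1$ and $\lambda=0$. Put $h=\tau+\frac12$. Then

$$\|d-u\|\le|z^{-\tau}-1|\,\|g\|,\qquad\|d-p\|\le h\sqrt v\,\|g\|,\qquad\big|\mathrm{Re}[(\bar z-1)u^*d]\big|\le hv\|g\|^2.\tag{5}$$

The last bound follows from the second, because $\mathrm{Re}[(\bar z-1)u^*p]=0$.

It suffices to find $\epsilon>0$, with the permitted dependence, such that

$$q\ge\epsilon m\|g\|^2,\qquad\epsilon\gamma\|d-u\|^2\le m\|g\|^2,\qquad\theta\ell\gamma\le1-\epsilon,\qquad\epsilon\min\{\theta\sqrt v,\theta\gamma\}\le1.\tag{6}$$

To see this, note that $\gamma\|p-u\|^2\le m\|g\|^2$, so (6) gives $\gamma\|p-d\|^2\le C_\epsilon m\|g\|^2$. By (4), (5) and $\gamma h\le2$,

$$q\ge\epsilon\gamma\|d\|^2-\gamma\|p-d\|\|d\|-2m\|g\|^2 .$$

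Young's inequality and (6) now yield

$$W:=m\|g\|^2+\gamma\|u\|^2+\gamma\|d\|^2\le C_\epsilon\,q .$$

Since $W$ is convex and $q$ is concave in $d$, this extends to $d=\Pi D_\lambda(z)g$ for every $\lambda\in[0,1]$.

Replacing $d$ by $d+e$ lowers $q$ by at most

$$\gamma\big(\|u\|+\theta\sqrt v\|u\|+2\|d\|\big)\|e\|+\gamma\|e\|^2\le C_\epsilon\sqrt{\gamma W}\,\|e\|+\gamma\|e\|^2 .$$

Here we used $\theta v\le m$ and the last condition in (6). Young's inequality then gives the lemma. It remains to verify (6).

**Step 2: case (b).** Let $a=\frac\pi2\mathsf A$, so that $\gamma h\le a$ and $\bar\gamma\le2a$. Use a kernel supported on $n=1$, chosen so that

$$\theta=\frac{1-a-\delta/2}{\ell\bar\gamma}\ge\frac1{2\ell\bar\gamma}\ge1 .$$

This is a kernel because $\mu_1=2(1+\ell)\theta\ge1$.

On a module, the definition of $\kappa$ and the inequality $\omega^2\cos(\omega/2)\le v$ give

$$\mathrm{Re}\,p^*d=\cos(\omega/2)\cos(h\omega)\|g\|^2\ge-\frac{h^2}{\kappa}v\|g\|^2 .$$

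On the embedding, Cauchy–Schwarz gives $\|p-d\|^2\le\frac12(h^2+\frac14)v\|g\|^2$, and always $\mathrm{Re}\,p^*d\ge-\frac14\|p-d\|^2$. Since $\kappa<8$, every block satisfies

$$\mathrm{Re}\,p^*d\ge-\frac{h^2+1/4}{\kappa}v\|g\|^2 .$$

By (5), every block also satisfies

$$\mathrm{Re}\,p^*d\ge(1-a)\|d\|^2-\frac{h^2}{4a}v\|g\|^2 .$$

Average these two bounds with weights $1-\gamma/\bar\gamma$ and $\gamma/\bar\gamma$. Using $\ell\bar\gamma\gamma h^2\le\kappa\mathsf B$ and $a^2/\kappa+a/4\le a/2$, we obtain

$$\gamma\,\mathrm{Re}\,p^*d\ge(1-a)\frac{\gamma^2}{\bar\gamma}\|d\|^2-\frac{\mathsf B+a/2}{\ell\bar\gamma}v\|g\|^2 .$$

The first term absorbs $\theta\ell\gamma^2\|d\|^2$ in (4). By (5) and $\frac52a\le4\mathsf A$,

$$q\ge\frac{(1-a)(1-a-\delta/2)-\mathsf B-a/2}{\ell\bar\gamma}\,v\|g\|^2\ge\frac{\delta\,v\|g\|^2}{2\ell\bar\gamma}\ge\frac\delta4m\|g\|^2 .$$

The other conditions in (6) follow from $\gamma h^2\le2\kappa\theta$, $\theta\ell\gamma\le1-\delta/2$ and $\theta\gamma\le1/\ell$.

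**Step 3: case (a).** If $\mathsf A>\frac18$, then (1) gives $\ell\le64\kappa\mathsf B\le500\eta$. So if $\ell>500\eta$, then $\mathsf A\le\frac18$, and Step 2 applies with $\delta=\frac14$ and absolute constants. We may therefore assume $\ell\le500\eta$.

Use Lemma 2 with $N=N_0\max\{1,\max_k\gamma_kh_k^2\}$. We choose the absolute constant $N_0$ large, and then $\eta$ small. In this step $c,C$ are absolute and do not depend on $N_0$. We have

$$m\le CNv,\qquad m\le C\sqrt v,\qquad\ell(1+\bar\gamma N)\le CN_0\eta .\tag{7}$$

These give the last two conditions in (6). The second condition follows from Lemma 2 and

$$\gamma\|d-u\|^2\le\gamma\min\{h^2\omega^2,2h\omega\}\|g\|^2\le\min\{N\omega^2/N_0,\ \pi\omega\}\|g\|^2 .\tag{8}$$

For the first condition, rewrite (4) as

$$q=q_0-\frac{\ell}{1+\ell}J,\qquad q_0=m\|g\|^2+\gamma\,\mathrm{Re}(Mu^*d),\qquad J=m\Big\|g+\frac{\gamma d}{z-1}\Big\|^2,$$

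where

$$M=\frac{1+\bar z}2+\frac m{z-1}=e^{-i\omega/2}\Big(\cos\frac\omega2-\frac{im}{2s}\Big).$$

By (7), it suffices to prove

$$q_0\ge c\delta m\|g\|^2,\qquad J\le C(1+\gamma N)q_0,\tag{9}$$

since then $q\ge q_0/2$ for small $\eta$. By (7) and (8), both parts of (9) follow whenever

$$q_0\ge c\big(m\|g\|^2+\gamma\|u\|^2\big).\tag{10}$$

*Low frequencies, $\omega\le1/N$.* Here $|M|\le C$ and $\mathrm{Re}\,M=1-s^2-m/2\ge\frac34$. Hence

$$q_0\ge m\|g\|^2+\tfrac\gamma2\|u\|^2-C\gamma\|d-u\|^2 .$$

For large $N_0$, (8) and $m\ge cN\omega^2$ give (10).

*High frequencies, $\omega\ge1/N$, on a module.* Put $\phi=h\omega$, $R=2s/\gamma$ and $\beta=\sin\omega/m$. Then

$$0\le\beta\le\beta_*:=\frac{\sin\omega}{m_*}=\frac\omega\pi\cot\frac\omega2\le\frac2\pi .$$

We have $q_0=\Phi_\tau\|g\|^2$, where

$$\Phi_\tau=m+\gamma\,\mathrm{Re}(Mz^{-\tau})=\frac{mZ}R,\qquad Z=R-\sin\phi+\beta\cos\phi .$$

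We claim that

$$Z\ge\delta R+\tfrac14\cos^2\phi.\tag{11}$$

Let $R_0=2s/S(\tau)$. Since $R_0\le(1-\delta)R$, it suffices to show that $Z_0:=R_0-\sin\phi+\beta\cos\phi\ge\frac14\cos^2\phi$.

If $\tau=0$, then $Z_0=(2s/m)\cos^2\phi$, and $m\le3.4s$ suffices.

Let $\tau\ge1$. The function $r\mapsto s/\sin(\omega/(2r))$ is convex for $r>\omega/(2\pi)$, because the Laurent series of the cosecant has nonnegative coefficients. It equals $R_0$ at $r=2\phi/\pi$. Its tangent at $r=1$ gives $R_0\ge1+\beta_*y$, where $y=\phi-\pi/2>-\pi/2$. Thus

$$R_0-\sin\phi+\beta_*\cos\phi\ge1-\cos y+\beta_*(y-\sin y)\ge\tfrac12(1-\cos y)\ge\tfrac14\cos^2\phi .$$

For negative $y$ we used $|y|-\sin|y|\le\frac\pi4(1-\cos y)$, which follows from convexity of $1-\cos$ on $[0,\pi/2]$.

This settles $\omega\le\pi/3$, where $\beta=\beta_*$. For $\omega>\pi/3$ we have $R_0\ge1$, so the desired bound also holds with $\beta$ replaced by $0$. It is affine in $\beta$, and (11) follows.

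Now (11) gives $\Phi_\tau\ge\delta m$. Since $Z\le R+2$, it also gives

$$J=\frac m{R^2}\big[(R-\sin\phi)^2+\cos^2\phi\big]\|g\|^2\le\frac m{R^2}(2Z^2+8Z)\|g\|^2\le\Big(2+\frac{12}R\Big)q_0 .$$

As $1/R\le2\gamma N$, this proves (9).

*High frequencies on the embedding.* Here $\gamma\le S(1)=1$. Use the orthonormal coordinates $u=(g_o+g_i)/\sqrt2$ and $u'=(g_o-g_i)/\sqrt2$. Then $d=\frac{1+z^{-\tau}}2u+\frac{1-z^{-\tau}}2u'$, so

$$q_0\ge\tfrac12(\Phi_0+\Phi_\tau)\|u\|^2+m\|u'\|^2-E\|u\|\|u'\|,\qquad E=\gamma|M|\,|\sin(\tau\omega/2)| .$$

By (11), $\Phi_\tau\ge0$. Since $m\ge2s^2$,

$$\Phi_0=m(1-\gamma/2)+\gamma(1-s^2)\ge\max\{\gamma,m/2\}.$$

Using $|M|^2=m^2(1+\beta^2)/(4s^2)$ and $\sin^2(\tau\omega/2)\le\tau s$, we get

$$E^2\le\frac{\gamma m}4\,(\gamma\tau)\,\frac ms\,(1+\beta^2)\le\frac{\gamma m}{4}\cdot\frac\pi2\cdot3.4\Big(1+\frac4{\pi^2}\Big)\le1.9\,\Phi_0m .$$

Therefore $q_0\ge(1-\sqrt{0.95})\big(\frac12\Phi_0\|u\|^2+m\|u'\|^2\big)$, which gives (10). $\square$

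### A.3 From Frequencies to Trajectories

For a path $(x^t)_{t\in\mathbb Z}$ in $\mathcal X$, set

$$g^t=\nabla F(x^t),\qquad u^t=\Pi g^t,\qquad d^t=\Gamma^{-1}(x^t-x^{t+1}).$$

Define its energy and its residuals by

$$\mathcal E_T=\sum_{t<T}\big(\|u^t\|_\Gamma^2+\|d^t\|_\Gamma^2\big),\qquad r_\lambda=d-\Pi D_\lambda g,\qquad\|r_\lambda\|^2=\sum_{t\in\mathbb Z}\|r_\lambda^t\|_\Gamma^2 .$$

**Lemma 4.** *Assume (a) or (b). If $\mathcal E_0<\infty$ and $f(x^t)-f^*\le H$ for all $t\le0$, then for every $\lambda\in[0,1]$,*

$$\mathcal E_\infty\le\Lambda H+\Lambda^2\|r_\lambda\|^2.\tag{12}$$

*Proof.* Suppose first that $\mathcal E_\infty<\infty$. Sum (3) over consecutive iterates. Since $Q\ge0$ and $\mu_1\ge1$,

$$H\ge\sum_t\tfrac12\langle u^t+u^{t+1},\Gamma d^t\rangle-\tfrac12\sum_n\mu_n\sum_tQ(x^t,x^{t+n}).$$

The increments of $x$ and $g$ are square summable and $\sum n^2\mu_n<\infty$, so all sums converge absolutely.

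Use the transform $\hat d=\sum_td^tz^{-t}$. The sequence $g$ itself need not be square summable, so define $\hat g$ as the transform of $g^{t+1}-g^t$ divided by $z-1$. Then $\hat u=\Pi\hat g$ and $\hat r_\lambda=\hat d-\Pi D_\lambda(z)\hat g$. The lag-$n$ increments of $g$ and $x$ have transforms $(z^n-1)\hat g$ and $-\frac{z^n-1}{z-1}\Gamma\hat d$. By Parseval's identity, the preceding inequality reads

$$H\ge\frac1\pi\int_0^\pi\sum_{\text{blocks}}q(\hat g,\hat d)\,d\omega .$$

Lemma 3 gives (12).

It remains to show that $\|r_\lambda\|<\infty$ implies $\mathcal E_\infty<\infty$. For $\lambda=0$, smoothness and $\bar\gamma\le2(1-\delta)$ give

$$f(x^{t+1})\le f(x^t)-\tfrac\delta2\|u^t\|_\Gamma^2+C_\delta\|r_0^t\|_\Gamma^2,$$

and summation proves the claim.

Suppose the claim holds for some $\lambda$ and all paths, and take a path with $\|r_{\lambda'}\|<\infty$. Keep it up to time $T\ge0$, and continue it with zero $\lambda$-residual. Since $\nabla F$ is Lipschitz,

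$$\sum_{t<T}\|\Pi(Dg-g)^t\|_\Gamma^2\le C_*\mathcal E_T,$$

where $C_*$ depends only on the delays and stepsizes. The continued path thus has finite $\lambda$-residual, and (12) applies to it:

$$\mathcal E_T\le\Lambda H+2\Lambda^2\|r_{\lambda'}\|^2+2\Lambda^2C_*(\lambda-\lambda')^2\mathcal E_T .$$

If $4\Lambda^2C_*(\lambda-\lambda')^2\le1$, then $\mathcal E_T$ is bounded uniformly in $T$. Finitely many such steps cover $[0,1]$. $\square$

### A.4 Proof of Lemma 1

Set $e^t=0$ for $t\ge T$, which does not affect the claim, and let $\mathcal R=\Delta+\sum_t\|e^t\|_\Gamma^2$. Constants may now depend on $\Lambda$.

Extend the iterates into the past by

$$x^{t-1}=x^t-\tfrac12\Gamma u^t\qquad(t\le0).$$

Smoothness gives $f(x^{t-1})\le f(x^t)-\frac14\|u^t\|_\Gamma^2$. Hence $\mathcal E_0\le5\Delta$, and Lemma 4 applies with $H=\Delta$. It suffices to show that $\|r_1\|^2\le C\mathcal R$.

On module $k$, the residual is $e_k^t$ for $t\ge\tau_k$. Before that time it is $d_k^t-u_k^{t-\tau_k}$, and $d_k^t=0$ for $0\le t<\tau_k$. The modules therefore contribute at most $2\mathcal E_0+\sum_t\|e^t\|_\Gamma^2$. This proves $\mathcal E_\infty\le C\mathcal R$ when there is no embedding.

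The embedding stays at its initial value $V^0$ until time $\tau_1$. Apply the case just proved to $F(\cdot,V^0,V^0)$. It bounds the modules' energy on $[0,\tau_1)$ by $C\mathcal R$. By smoothness, $f(x^t)-f^*\le C\mathcal R$ on that interval. Since $\|u^t\|^2\le2(f(x^t)-f^*)$ and $\gamma_1\tau_1\le2$, we obtain $\mathcal E_{\tau_1}\le C\mathcal R$.

The embedding's residual is $e_V^t$ for $t\ge\tau_1$. For $t<\tau_1$, its norm is at most $\|d_V^t\|+\|u_V^t\|+\|g^t-g^{t-\tau_1}\|$. The inequality $Q\ge0$ gives

$$\|g^t-g^{t-\tau_1}\|^2\le\big|\langle u^t-u^{t-\tau_1},x^t-x^{t-\tau_1}\rangle\big|+\ell\|x^t-x^{t-\tau_1}\|^2 .$$

Write the displacement as a sum of $\tau_1$ steps and apply Cauchy–Schwarz:

$$\gamma_1\sum_{t<\tau_1}\|g^t-g^{t-\tau_1}\|^2\le\big(\gamma_1\tau_1+\ell\bar\gamma\gamma_1\tau_1^2\big)\mathcal E_{\tau_1}\le10\,\mathcal E_{\tau_1}.$$

Thus $\|r_1\|^2\le C\mathcal R$. $\square$

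### A.5 Proof of Theorem 1

Let $\alpha=\bar\gamma/2\le1$, and define

$$\zeta^0=0,\qquad\zeta^{t+1}=(1-\alpha)\zeta^t+\chi^t\Pi(D\xi)^t,\qquad y^t=x^t+\Gamma\zeta^t .$$

Before $\Pi$ is applied, each coordinate of $\zeta^t$ is a geometrically weighted sum of uncorrelated variables. Hence $\sum_{t<T}\mathbb E\|\zeta^t\|_\Gamma^2\le\bar\gamma\sigma^2T/\alpha$.

Since $\chi^t\zeta^t=\zeta^t$, the sequence $y^t$ satisfies the recursion of Lemma 1 with

$$e^t=\alpha\zeta^t+\chi^t\Pi\big(D(\nabla F(x)-\nabla F(y))\big)^t .$$

Moreover, $\|\nabla F(x^t)-\nabla F(y^t)\|_\Gamma\le\bar\gamma\|\zeta^t\|_\Gamma$. Applying Lemma 1 to each realization gives

$$\sum_{t<T}\|\nabla f(x^t)\|_\Gamma^2\le C\Big(\Delta+\bar\gamma^2\sum_{t<T}\|\zeta^t\|_\Gamma^2\Big).$$

Take expectations, divide by $T$, and restore $L$. $\square$

### A.6 Proof of Theorem 2

**Part 1.** Choose $k$ with $\gamma_k\ge S(\tau_k)$. Let $F=\frac{S(\tau_k)}{2\gamma_k}w^2$ for one coordinate $w$ of module $k$, and start from $w^0=1$. With $\tau=\tau_k$,

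$$\sum_{t\ge0}w^tz^{-t}=\frac{z^{\tau+1}}{z^{\tau+1}-z^\tau+S(\tau)} .$$

This rational function has a pole at $e^{i\pi/(2\tau+1)}$, on the unit circle. Hence $w^t\not\to0$.

**Part 2.** We prescribe a trajectory and then extend its values and gradients to a loss.

Choose $j,k$ attaining $\mathsf B$, and put $\omega=\phi_*/h_k$. Since $\mathsf B>1$, (1) gives

$$\kappa\le\gamma_j\gamma_kh_k^2\le\min\Big\{\frac{\pi^2h_k}{4h_j},\ \pi\mathsf A^2h_k\Big\}.$$

Hence $\tau_j<\tau_k$ and $\omega\le\pi\phi_*\mathsf A^2/\kappa\le\mathsf A$.

*The trajectory.* Take a coordinate $a\in\mathbb R$ in module $j$ and two coordinates $b\in\mathbb C$ in module $k$. Define $\rho>0$ by $\rho^2(\omega^2+2\omega\gamma_k)=\ell$, and set

$$a^t=(t-\tau_j)_+,\qquad g_a^t=-\frac1{\gamma_j},\qquad g_b^t=\rho\,e^{i\omega a^t}.$$

Let $b^t=0$ for $t\le\tau_k$, and $b^{t+1}=b^t-\gamma_kg_b^{t-\tau_k}$ for $t\ge\tau_k$. The points $x^t=(a^t,b^t)$ obey Algorithm 1 with gradients $g^t=(g_a^t,g_b^t)$. Define values by

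$$f^0=0,\qquad f^{t+1}=f^t+\tfrac12\langle g^t+g^{t+1},x^{t+1}-x^t\rangle .$$

For $t\ge\tau_j+\tau_k$ the increment is constant:

$$f^{t+1}-f^t=-\frac1{\gamma_j}-\gamma_k\rho^2\cos\frac\omega2\cos\phi_*=\frac1{\gamma_j}\left(\frac{\mathsf B\cos(\omega/2)}{1+2\gamma_kh_k/\phi_*}-1\right).$$

The numerator of the fraction is at least $(1+2\mathsf A)(1-\mathsf A/8)\ge1+1.6\mathsf A$. Its denominator is at most $1+\pi\mathsf A/\phi_*\le1+1.3\mathsf A$. Thus $f^t\to+\infty$, and in particular $\inf_tf^t>-\infty$.

*The data satisfy (3).* The triples $(x^t,g^t,f^t)$ coincide for $t\le\tau_j$. So consider times $t$ and $t+n$ with $t\ge\tau_j$. In each step, $a$ increases by one, $b$ moves by at most $\gamma_k\rho$, $g_b$ moves by at most $\omega\rho$, and $g_a$ is constant. The left side of (3) is therefore

$$\Big|\sum_{l=t}^{t+n-1}\tfrac12\big\langle(g_b^l-g_b^t)+(g_b^{l+1}-g_b^{t+n}),\,b^{l+1}-b^l\big\rangle\Big|\le\tfrac12n^2\rho^2\omega\gamma_k .$$

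The same bounds give

$$Q(x^t,x^{t+n})\ge\frac{n^2\big(\ell-\rho^2\omega^2-(1-\ell)\rho^2\omega\gamma_k\big)}{1+\ell}=n^2\rho^2\omega\gamma_k .$$

So (3) holds for every pair. Equivalently, (2) holds for the values $\varphi^t=f^t+\frac\ell2\|x^t\|^2$ and the gradients $g^t+\ell x^t$.

*Extension.* We use the following theorem [20]. If values and gradients on any subset of a Hilbert space satisfy (2) for all ordered pairs, then they are interpolated by a convex function with $(1+\ell)$-Lipschitz gradient. One such function is the convex envelope of the infimum of the tangent quadratics of curvature $1+\ell$. Here it is

$$\varphi=\operatorname{conv}\Big(\inf_t\Big\{\varphi^t+\langle g^t+\ell x^t,\,\cdot-x^t\rangle+\tfrac{1+\ell}2\|\cdot-x^t\|^2\Big\}\Big).$$

Each quadratic in braces dominates the convex function $\frac\ell2\|\cdot\|^2+c_0$, where $c_0=\inf_t\big(f^t-\frac12\|g^t\|^2\big)>-\infty$. Hence $F=\varphi-\frac\ell2\|\cdot\|^2$ is bounded below by $c_0$.

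Extended to be independent of all other coordinates, $F$ satisfies Assumption 1. Algorithm 1 started at the origin follows the prescribed trajectory, so $f(x^t)=f^t\to+\infty$. $\square$
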